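# SpanTrust: The Exact Cost of Gradient Bias via a Trial Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients in machine learning are often biased, and the bias typically grows with the true gradient. We determine the minimax error of optimization with such gradients for smooth quasar-convex objectives, a class that includes star-convex functions. The error is a sum of five terms and is tight, up to an absolute constant, in all problem parameters. In particular, any fixed relative bias slows the stochastic rate from $T^{-1/2}$ to exactly $T^{-1/3}$, even when exact function values are available. Our upper bounds use an idea from Byzantine-robust learning: a trusted trial function decides how much weight each untrusted direction receives. Applied to the whole history of messages, it gives an optimal method that needs no knowledge of the bias or noise and tolerates a changing Byzantine majority. We also prove that relative bias rules out the rate $T^{-1/2}$ for convex objectives.

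## 1 Introduction

Classical stochastic optimization assumes unbiased gradients. Compression, low-precision arithmetic and training on proxy data all violate this assumption. The standard replacement allows a bias $b$ with
$$\|b\|^2\le\delta_1+\delta_2\|\nabla f(x)\|^2,\qquad \delta_2<1,\tag{1}$$
in addition to zero-mean noise (Polyak 1987; Ajalloeian and Stich 2020).

The absolute part $\delta_1$ creates an error floor. The relative part $\delta_2$ vanishes at the solution, so it can only affect the speed of convergence. Vasin et al. (2025) ask how this speed trades off against the error. Gaucher, Dieuleveut, and Hendrikx (2026) identify the relative part as a major obstacle to understanding acceleration. We determine the trade-off for quasar-convex objectives, including its interaction with noise.

**Setup.** A server minimizes $f:\mathbb R^d\to\mathbb R$, starting from $x^0$. In round $t=1,\dots,T$ it sends a point $y^t$ to $n$ workers and receives vectors $g_1^t,\dots,g_n^t$. An unknown set $\mathcal G(t)$ of at least $G\ge1$ workers is honest and returns biased stochastic gradients. The others are Byzantine. The usual biased-gradient problem is the case $n=G=1$.

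## 2 Related work

**Biased stochastic gradients.** Ajalloeian and Stich (2020) and Demidovich et al. (2023) analyze SGD under (1) and related conditions. These are guarantees for *one particular method*. They do not determine what other methods can achieve.

**Acceleration under relative error.** For strongly convex functions with condition number $\kappa$, Vasin et al. (2025) retain acceleration when $\delta_2\lesssim\kappa^{-1}$. Gaucher et al. (2026) relax this to $\delta_2\lesssim\kappa^{-1/2}$. Vasin and Gasnikov (2026) study lower bounds, and Vasin, Tyurin, and Gasnikov (2026) use exact values to adapt to unknown errors. These works concern *deterministic errors*.

**Quasar-convexity.** This class covers non-convex tasks such as learning linear dynamical systems (Hardt, Ma, and Recht 2018). Hinder, Sidford, and Sohoni (2020) give nearly matching bounds for *deterministic methods with exact gradients*. Upper bounds are known for unbiased noise (Gower, Sebbouh, and Loizou 2021; Fu, Xu, and Wilson 2023) and for absolute errors (Guminov, Gasnikov, and Kuruzov 2023). We know of no tight bound for this class that involves $\delta_2$.

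**Trial functions.** Molodtsov et al. (2025) score each worker by the decrease it produces in a trusted trial function. Their AutoBant method optimizes the weights of the current messages, and its analysis compares the result with the unknown honest average. We extend this comparison from one step to a whole trajectory. Minimizing over the span of past exact gradients is classical (Narkiss and Zibulevsky 2005; Drori and Taylor 2020).

### Contributions

- **Minimax rate.** We match upper and lower bounds for every $\delta_2<1$. The lower bound covers randomized methods with access to exact values.
- **Interaction of bias and noise.** Together they force a term of order $T^{-1/3}$, which neither causes alone.
- **Robustness.** One method attains the optimal rate against a Byzantine majority, knowing only the smoothness, the initial distance and the horizon.
- **Convex objectives.** Every $\delta_2>0$ forces a rate polynomially slower than $T^{-1/2}$.

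## 3 Methodology

Our trial function is $f$ itself, accessed through its values only. Molodtsov et al. use an empirical surrogate instead. Exact values are the usual assumption for line searches, and granting them strengthens the lower bounds. The number of values may not depend on $d$, so the server cannot reconstruct gradients by itself.

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 3.2.** There are $\gamma\in(0,1]$ and a minimizer $x^*$, with value $f^*$ and $\|x^0-x^*\|\le R$, such that
$$\langle\nabla f(x),x-x^*\rangle\ge\gamma\,(f(x)-f^*)\quad\text{for all }x.$$

This property is called $\gamma$-quasar-convexity. Convex and star-convex functions have $\gamma=1$.

**Assumption 3.3.** An honest worker returns $g_i^t=\nabla f(y^t)+b_i^t+\xi_i^t$, where $b_i^t$ satisfies (1) at $y^t$. The set $\mathcal G(t)$ and the biases are fixed before the noise of round $t$ is drawn. Conditionally on them and on the past, the $\xi_i^t$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_i^t\|^2\le\sigma^2$.

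**Assumption 3.4.** Byzantine messages are arbitrary and may depend on the current honest messages.

Put $s=\sigma/\sqrt G$ and $\nu^2=\delta_2/(1-\delta_2)$. Our rate is
$$\mathcal E=\underbrace{\frac{LR^2}{\gamma^2T^2}}_{\mathcal E_1}+\underbrace{\frac{\nu^2LR^2}{\gamma^2T}}_{\mathcal E_2}+\underbrace{\frac{sR}{\gamma\sqrt T}}_{\mathcal E_3}+\underbrace{\Big(\frac{\nu^4LR^4s^2}{\gamma^4T}\Big)^{1/3}}_{\mathcal E_4}+\underbrace{\frac R\gamma\sqrt{\frac{\delta_1}{1-\delta_2}}}_{\mathcal E_5}.$$

Both methods use a routine $\mathrm{Search}(x,z)$, given in Lemma A.1. It returns a point $y$ on the segment $[x,z]$ with
$$f(y)\le f(x),\qquad\langle\nabla f(y),y-z\rangle\le\frac{LR^2}{2T^2}.\tag{2}$$

## 4 Algorithms and Convergence Analysis

### 4.1 First method: LineTrust

Let $\bar g^t$ be the average honest message, and let $\Pi$ be the projection onto the ball of radius $R$ around $x^0$. Set
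$$\frac1\eta=2L+s\sqrt{\frac{LT}{\mathcal E}},\qquad\lambda=\frac{R^2}{48\gamma\mathcal ET^2},$$
and define
$$z^1=x^0,\qquad z^{t+1}=\Pi(z^t-\lambda t\,\bar g^t).\tag{3}$$

Suppose first that all workers are honest, so the server can compute (3). The trial function then chooses between this aggressive sequence and a cautious gradient step. Coupling two sequences by a line search follows Nesterov et al. (2021) and Hinder et al. (2020).

**Algorithm 1: LineTrust**

1. Set $y^1=x^0$.
2. For $t=1,\dots,T$: query $y^t$, update (3), and set $y^{t+1}=\mathrm{Search}(y^t-\eta\bar g^t,\,z^{t+1})$.
3. Output the iterate $\hat x$ with the smallest value.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, with no Byzantine workers, Algorithm 1 satisfies*
$$\mathbb Ef(\hat x)-f^*\le300\min\{LR^2,\mathcal E\}.$$
*If $\mathcal E\le LR^2$, it uses $O(\log(T+1))$ values per round in expectation.*

When $\mathcal E>LR^2$, the starting point already meets the bound.

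### 4.2 Removing tuning and honesty requirements: SpanTrust

With Byzantine workers, the server cannot compute (3). However, $z^t-x^0$ always lies in the span of the messages received so far. We therefore let the trial function adjust the weights of all past messages until no adjustment helps. The resulting point is nearly stationary in the direction of $z^t$, although $z^t$ is unknown.

**Algorithm 2: SpanTrust**

1. Set $y=x^0$, $\tau=LR/(10T^2)$ and $h=\tau/(L\sqrt{nT})$.
2. For $t=1,\dots,T$:
   - Query $y^t=y$. Let $(e_j)$ be an orthonormal basis of the span $V_t$ of all messages so far.
   - Compute the trust scores $\theta_j=[f(y)-f(y-he_j)]/h$ and set $v=\sum_j\theta_je_j$.
   - While $\|v\|>4\tau$, set $y\leftarrow\mathrm{Search}(y-v/L,\,x^0)$ and recompute $v$.
3. Output $\hat x=y^{T+1}=y$.

**Theorem 4.2.** *Under Assumptions 3.1–3.4, Algorithm 2 satisfies*
$$\mathbb Ef(\hat x)-f^*\le300\min\{LR^2,\mathcal E\}.$$
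*It uses $O(nT^5)$ values, and all its queries lie within distance $6T^2R$ of $x^0$.*

The method does not know $\gamma,\delta_1,\delta_2,\sigma$ or $G$. It pays for this with many more value queries than LineTrust.

### 4.3 A matching lower bound

A *$(Q,D)$-method* is any randomized method that uses $T$ rounds and at most $Q$ values, and whose queries and output lie within distance $D$ of $x^0$.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Fix the problem parameters and any finite $Q,D$, and let $d$ be large enough. For every $(Q,D)$-method there is an instance satisfying Assumptions 3.1–3.3, with $n=G$, on which*
$$\mathbb Ef(\hat x)-f^*\ge c\min\{LR^2,\mathcal E\}.$$

The hard instance has a gentle slope in one hidden direction. The oracle may omit this slope as long as the rest of the gradient is large. To reveal the slope, the method must first find a nearly stationary point of a non-convex function.

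**Corollary 4.4.** *The dimension-free minimax error is $\Theta(\min\{LR^2,\mathcal E\})$. In particular, for $\delta_1=0$, fixed $L,R,\gamma,G$, and $T\to\infty$:*

- *if $\sigma=0$, the rate $T^{-2}$ is attainable if and only if $\delta_2=O(1/T)$;*
- *if $\sigma>0$ and $\delta_2>0$ are fixed, the optimal rate is $\Theta(T^{-1/3})$.*

## 5 Extensions

### 5.1 Convex objectives

The upper bounds apply to convex functions, but the instances behind Theorem 4.3 are non-convex. The loss of the classical rate persists under convexity.

**Theorem 5.1.** *Let $\delta_1=0$, $\delta_2\in(0,1)$, $0<s^2\le L^2R^2T$ and $\beta=\arcsin(\sqrt{\delta_2})/\pi$. In the setting of Theorem 4.3, there is a convex instance on which*
$$\mathbb Ef(\hat x)-f^*\ge c(\delta_2)\,LR^2\Big(\frac{s^2}{L^2R^2T}\Big)^{\frac{1-\beta}{2-\beta}},$$
*where $c(\delta_2)>0$ depends only on $\delta_2$.*

The exponent is below $1/2$ for every $\delta_2>0$ and tends to $1/3$ as $\delta_2\to1$. Hence $1/3$ is the best exponent valid for all $\delta_2<1$, even on convex functions.

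### 5.2 What remains open

For convex functions and a fixed $\delta_2$, we only place the optimal exponent in $[1/3,(1-\beta)/(2-\beta)]$. We also do not treat noisy trial values.

# Appendix

## A General Lemmas

**Lemma A.1.** *Let $M=\max\{1,\lceil T^2\|x-z\|^2/R^2\rceil\}$. A point satisfying (2) can be found with $2+\lceil\log_2M\rceil$ values.*

*Proof.* Let $p_i=x+(i/M)(z-x)$. If $f(z)\le f(x)$, return $z$. Otherwise start from $(i,j)=(0,M)$ and bisect. At the middle index $k$, set $j=k$ if $f(p_k)\ge f(p_i)$, and set $i=k$ otherwise. This preserves $f(p_i)\le f(x)$ and $f(p_j)\ge f(p_i)$.

When $j=i+1$, return $y=p_i$. Smoothness gives
$$0\le f(p_{i+1})-f(y)\le\frac{\langle\nabla f(y),z-x\rangle}M+\frac{L\|z-x\|^2}{2M^2}.$$
Since $y-z=(1-i/M)(x-z)$, (2) follows. ∎

The next lemma contains the analysis of both methods. Write $\nabla_t=\nabla f(y^t)$.

**Lemma A.2.** *Suppose that $y^1=x^0$ and that, for all $t\le T$, with $z^t$ given by (3),*
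$$\langle\nabla_t,y^t-z^t\rangle\le LR^2/T^2,\tag{4}$$
$$f(y^{t+1})\le f(y^t)-\eta\langle\nabla_t,\bar g^t\rangle+\frac{L\eta^2}2\|\bar g^t\|^2+\frac{LR^2}{2T^3}.\tag{5}$$
*Then $\mathbb E\min_tf(y^t)-f^*\le300\min\{LR^2,\mathcal E\}$.*

*Proof.* **Parameters.** Let $\rho=\gamma\mathcal E/R$. The five inequalities $\mathcal E\ge\mathcal E_k$ read
$$\frac{L\mathcal E}T\le T\rho^2,\quad\frac{\nu^2L\mathcal E}T\le\rho^2,\quad s^2\le T\rho^2,\quad\nu^2s\sqrt{\frac{L\mathcal E}T}\le\rho^2,\quad(1+\nu^2)\delta_1\le\rho^2.$$
Put $u=\mathcal E/(\eta T)=2L\mathcal E/T+s\sqrt{L\mathcal E/T}$. Then
$$u\le3T\rho^2,\qquad\nu^2u\le3\rho^2,\qquad L\eta s^2\le u,\qquad\frac{LR^2}{\eta T^3}\le u.$$

**Descent.** The vector $\bar g^t$ has conditional mean $m^t=\nabla_t+b^t$, where $b^t$ satisfies (1), and conditional variance at most $s^2$. Let
$$\Delta_t=\mathbb Ef(y^t)-f^*,\qquad w_t=\mathbb E\big[(1-\delta_2)\|\nabla_t\|^2+\tfrac12\|m^t\|^2\big].$$
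These are finite by induction, using (5) and $\|\nabla f\|^2\le2L(f-f^*)$.

Take expectations in (5). Since $2\langle\nabla_t,m^t\rangle=\|\nabla_t\|^2+\|m^t\|^2-\|b^t\|^2$ and $L\eta\le1/2$, we get
$$w_t\le\frac2\eta(\Delta_t-\Delta_{t+1})+\delta_1+2u.$$
Define $X=\sum_tt\Delta_t/(T^2\mathcal E)$ and $W=T^{-3}\sum_tt^2w_t$. Summation by parts gives $\sum_tt^2(\Delta_t-\Delta_{t+1})\le2\sum_tt\Delta_t$. Hence
$$W\le(4X+2)u+\delta_1.\tag{6}$$

**Comparison with $x^*$.** Assumption 3.2, condition (4) and $\|z^t-x^*\|\le2R$ give
$$\gamma(f(y^t)-f^*)\le\frac{LR^2}{T^2}+\langle m^t,z^t-x^*\rangle+2R\|b^t\|.\tag{7}$$
Expanding $\|z^{t+1}-x^*\|^2$ and telescoping, with $\mathbb E\|\bar g^t\|^2\le2w_t+s^2$, yields
$$\sum_tt\,\mathbb E\langle m^t,z^t-x^*\rangle\le\frac{R^2}{2\lambda}+\lambda T^3\Big(W+\frac{s^2}2\Big).$$
Also $\mathbb E\|b^t\|^2\le\delta_1+\nu^2w_t$. By Cauchy–Schwarz, $\sum_tt\,\mathbb E\|b^t\|\le T^2\sqrt{\delta_1+\nu^2W}$.

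Sum (7) with weights $t$, take expectations, and divide by $\gamma\mathcal ET^2$:
$$X\le25+\frac{W+s^2/2}{48T\rho^2}+\frac2\rho\sqrt{\delta_1+\nu^2W}.$$
Let $Y=12X+8$. By (6), $W+s^2/2\le YT\rho^2$ and $\delta_1+\nu^2W\le Y\rho^2$. Therefore
$$X\le25+Y/48+2\sqrt Y\le73+Y/24,$$
which gives $X\le147$.

The minimum is at most the weighted average, so $\mathbb E\min_tf(y^t)-f^*\le2X\mathcal E$. Finally, $f(x^0)-f^*\le LR^2/2$. ∎

## B Proofs of LineTrust

*Proof of Theorem 4.1.* Condition (4) is trivial at $t=1$ and follows from (2) afterwards. Condition (5) follows from (2) and smoothness. Lemma A.2 gives the error bound.

By induction, every searched segment has length at most $2R+\eta\sum_t\|\bar g^t\|$. If $\mathcal E\le LR^2$, each of $\eta^2u$, $\eta^2\delta_1$ and $\eta^2s^2$ is at most $R^2$. By (6) and $X\le147$, the expected squared length is then $O(T^4R^2)$. Lemma A.1 and Jensen's inequality give the number of values. ∎

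## C Proofs of SpanTrust

*Proof of Theorem 4.2.* **Inner loop.** Let $p$ be the projection of $\nabla f(y)$ onto $V_t$. Each score differs from $\langle\nabla f(y),e_j\rangle$ by at most $Lh/2$, and $\dim V_t\le nT$. Hence $\|v-p\|\le\tau$. If $\|v\|>4\tau$, smoothness gives
$$f(y)-f(y-v/L)\ge\frac{\|p\|^2-\|v-p\|^2}{2L}\ge\frac{\|v\|^2}{4L}.\tag{8}$$

The total decrease is at most $LR^2/2$. So the whole run has at most $13T^4$ inner steps, and their lengths $\|v\|/L$ sum to at most $5T^2R$. Search increases neither the value nor the distance to $x^0$. This proves both claims about the queries.

**Condition (4).** It is trivial at $t=1$. The point $y^{t+1}$ is either $x^0$ or an output of $\mathrm{Search}(\cdot,x^0)$, so
$$\langle\nabla_{t+1},y^{t+1}-x^0\rangle\le LR^2/(2T^2).$$
The sequence (3), used only in the analysis, satisfies $z^{t+1}-x^0\in V_t$. At the end of round $t$ we have $\|p\|\le5\tau$, so
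$$\langle\nabla_{t+1},x^0-z^{t+1}\rangle\le5\tau R=LR^2/(2T^2).$$
Adding the two bounds gives (4).

**Condition (5).** Now let $p$ be the projection of $\nabla_t$ onto $V_t$. If round $t$ makes an inner step, (8) applies. Otherwise $\|p\|\le5\tau$. In both cases
$$f(y^{t+1})\le f(y^t)-\frac{\|p\|^2}{2L}+\frac{25\tau^2}{2L}.$$
Since $\bar g^t\in V_t$, we have $-\|p\|^2/(2L)\le-\eta\langle\nabla_t,\bar g^t\rangle+L\eta^2\|\bar g^t\|^2/2$. Also $25\tau^2/(2L)\le LR^2/(2T^3)$. This proves (5).

The values $f(y^t)$ never increase, so Lemma A.2 applies to the output. ∎

## D Proof of the Lower Bound

Take $x^0=0$. Each instance is a multiple of $F(U^\top x/\varrho)$, where $F:\mathbb R^K\to\mathbb R$, $\varrho>0$, and $U$ has uniformly random orthonormal columns $u_1,\dots,u_K$. Such a substitution preserves convexity and quasar-convexity. We call the entries of $U^\top x/\varrho$ the *coordinates* of $x$.

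Each message is a combination of the columns. Its coefficients depend only on the coordinates of the query and on independent coins. A column is *exposed* once it has had a nonzero coefficient.

**Lemma D.1.** *Fix $\iota>0$ and let $d$ be large enough. With probability at least $9/10$, for every $j$, each point chosen while $u_j$ is unexposed has $j$-th coordinate at most $\iota$ in absolute value.*

*Proof.* The method chooses at most $Q'=Q+T+1$ points. Fix $j$ and condition on the other columns and on all coins, including those of the method. Delete the $u_j$ term from every message. This does not change the points chosen before exposure.

In the modified run, each point depends on $u_j$ only through the inner products of $u_j$ with earlier points. Project the points off the other columns and orthonormalize them in order, obtaining $e_1,e_2,\dots$. Given the earlier inner products, the remaining component of $u_j$ is rotation invariant in a space of dimension at least $d-K-Q'$. Hence $\mathbb E\langle u_j,e_i\rangle^2\le1/(d-K-Q')$.

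Every chosen point satisfies $\langle u_j,x\rangle^2\le D^2\sum_i\langle u_j,e_i\rangle^2$. Markov's inequality and a union bound over $j$ finish the proof. ∎

We generate noise as Arjevani et al. (2023) do. To *thin at level $a$* a coefficient of magnitude at most $a$, each worker multiplies it by $\xi/p$. Here $\xi$ is an independent Bernoulli variable with mean $p=a^2/(a^2+\sigma^2)$. Thinning adds no bias and has variance at most $\sigma^2$.

A round *succeeds* if some worker draws $\xi=1$. This has probability at most $\min\{1,a^2/s^2\}$.

It suffices to show that the error is large with probability at least $1/2$ over $U$ and the coins. Averaging then gives a fixed $U$.

Let $S(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. We use
$$0\le S'\le\tfrac32,\quad|S''|\le6,\quad S'\ge\tfrac98\text{ on }[\tfrac14,\tfrac34],\quad vS'(v)\ge S(v)\text{ for }v\le\tfrac34.\tag{9}$$
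Second derivatives are understood almost everywhere. In D.1 and D.2, $x_0=2$ is a constant.

### D.1 The term $\mathcal E_1$

We adapt the chain of Hinder et al. (2020). Let $N=2T$, $m=1+4\gamma N$, and
$$H(x)=B(x)+\sum_{i=1}^NS(2-x_i),\qquad B(x)=m^2\sum_{i=1}^N\Big(x_{i-1}-x_i-\frac1{4N}\Big)_+^2.$$
This function is $14m^2$-smooth, with minimum $0$ at $\bar x=(2,\dots,2)$. Writing $v_i=2-x_i$,
$$\langle\nabla H(x),x-\bar x\rangle\ge2B(x)+\sum_iv_iS'(v_i).\tag{10}$$
If all $x_i\ge5/4$, the right side is at least $H(x)$ by (9).

Otherwise, let $j$ be the first index with $x_j<5/4$, and let $i<j$ be the last index before it with $x_i\ge7/4$. Each of the $\ell=j-i-1$ coordinates in between contributes at least $1/4$ to the sum in (10). By Cauchy–Schwarz, $B(x)\ge m^2/(16(\ell+1))$. So the right side of (10) is at least
$$B(x)+\frac{m^2}{16(\ell+1)}+\frac\ell4\ge B(x)+\frac{m-1}4\ge\gamma H(x).$$
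Thus $H$ is $\gamma$-quasar-convex.

Take $\varrho=R/(2\sqrt N)$ and $f(x)=\frac{L\varrho^2}{14m^2}H(U^\top x/\varrho)$, with exact gradients. If $|x_j|\le1/(8N)$ for all $j>k$, then $\partial_jH=0$ for all $j>k+1$. On the event of Lemma D.1 with $\iota=1/(8N)$, only the first $T$ columns can therefore be exposed. The output has $H\ge N/2$, so its error is at least
$$\frac{LR^2}{112(1+8\gamma T)^2}\ge c\min\{LR^2,\mathcal E_1\}.$$

### D.2 A function with a hidden slope

We start from a chain in the style of Carmon et al. (2020). Let $\Psi(v)=S(2v-1)$, $\Phi(v)=S((v+2)/4)$, and
$$C(x)=\sum_{i=1}^N\big[1-\Psi(x_{i-1})\Phi(x_i)\big],\qquad P(x)=\frac12\sum_{i=1}^N\big(-x_i-\tfrac12\big)_+^2.$$
For $A\ge\sqrt N$ and $\zeta=1-r/A$, define
$$F(x,r)=S(2\zeta)\,(C(x)+N)+P(x)+16\gamma N\zeta^2.$$

**Lemma D.2.** *The function $F$ is $100$-smooth and $\gamma$-quasar-convex, with minimum $0$ at $(\bar x,A)$. Moreover, when $|r|\le1/2$:*

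1. *$F\ge N$ and $|\partial_rF|\le48\gamma N/A$.*
2. *If $|x_N|\le1/2$, then $\|\nabla_xF\|\ge1/4$.*
3. *If $k<N$ and $|x_j|\le1/2$ for all $j>k$, then $|\partial_{k+1}F|\le1$ and $\partial_jF=0$ for $k+1<j\le N$.*

*Proof.* We have $0\le C\le N$ and $\|\nabla C\|\le\frac{27}8\sqrt N$. Row sums give $\|\nabla^2C\|\le27$. The $xx$, $xr$ and $rr$ blocks of $\nabla^2F$ thus have norms at most $28$, $11$ and $80$. This proves smoothness.

Each $\partial_iC$ is nonpositive and vanishes when $x_i\ge2$. Hence $\langle\nabla C,x-\bar x\rangle\ge0$. Convexity gives $\langle\nabla P,x-\bar x\rangle\ge P$. Therefore
$$\langle\nabla F,(x-\bar x,r-A)\rangle\ge2\zeta S'(2\zeta)(C+N)+P+32\gamma N\zeta^2.$$
For $\zeta\le3/8$, the right side is at least $F$ by (9). For $\zeta>3/8$, it is at least $\gamma F$, because $16\gamma N\zeta^2\ge2\gamma N\ge\gamma(C+N)$.

If $|r|\le1/2$, then $\zeta\in[1/2,3/2]$, so $S(2\zeta)=1$ and $S'(2\zeta)=0$. This gives claim 1.

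For claim 2, take the first $i$ with $x_i<1$, so that $\Psi(x_{i-1})=1$. If $x_i\ge-1$, then $\partial_iC\le-9/32$. Otherwise $\partial_iP\le-1/2$. Both derivatives are always nonpositive, so they cannot cancel.

Claim 3 holds because $\Psi$, $\Psi'$ and the terms of $P$ vanish on $[-1/2,1/2]$, while $\Phi'\le3/8$. ∎

### D.3 The terms $\mathcal E_2,\dots,\mathcal E_5$

Let $\mathcal E_k$ be the largest of the five terms. By D.1 we may assume $k\ge2$. Put $\Delta=c_0\min\{LR^2,\mathcal E_k\}$ for a small absolute constant $c_0\le1/900$. For an integer $N\ge1$ chosen below, set
$$\varrho^2=\frac{100\Delta}{LN},\qquad A=\frac R{3\varrho},\qquad f(x)=\frac\Delta NF(U^\top x/\varrho).$$
Then $A^2\ge N$, the function $f$ is $L$-smooth, and $\|x^*\|^2=\varrho^2(4N+A^2)\le R^2$. Also $\nabla f=aU\nabla F$ with $a^2=L\Delta/(100N)$.

Split $\nabla f=w+v$, where $v$ is the component along the last column. When $|r|\le1/2$, Lemma D.2 gives
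$$\|v\|\le\vartheta:=144\gamma\Delta/R.$$
Since $v\perp w$, omitting $v$ is an admissible bias whenever
$$\vartheta^2\le\frac{\delta_1}{1-\delta_2}+\nu^2\|w\|^2.\tag{11}$$

Apply Lemma D.1 with $\iota=1/2$. On its event, if the last column is never exposed, the output has error at least $\Delta$. In each case below this fails with additional probability at most $1/4$. At points where no message is specified, the workers return the exact gradient.

**Case $k=5$.** Take $N=1$ and omit $v$ whenever $|r|\le1/2$. Condition (11) holds because $\Delta\le c_0\mathcal E_5$. The last column is never exposed.

**Case $k=3$.** Take $N=1$ and thin $v$ at level $\vartheta$ whenever $|r|\le1/2$. The probability that any round succeeds is at most $T\vartheta^2/s^2\le(144c_0)^2\le1/4$.

**Cases $k=2$ and $k=4$.** Let $C_0=1600\cdot144^2$ and
$$N_0=\frac{\nu^2LR^2}{C_0\gamma^2\Delta},\qquad N=\lfloor N_0\rfloor.$$
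We first show that, for small $c_0$,
$$N\ge1\quad\text{and}\quad T\min\{1,a^2/s^2\}\le N/4.\tag{12}$$

If $k=2$, then $N_0\ge T/(c_0C_0)\ge8T$, which suffices.

If $k=4$, the identity $\mathcal E_4^3=(\nu^4LR^2/\gamma^2)\mathcal E_3^2$ and $\mathcal E_3\le\mathcal E_4$ give $\mathcal E_4\le\nu^4LR^2/\gamma^2$. Hence
$$\Delta\le c_0\min\{1,\nu^4\}\frac{LR^2}{\gamma^2}\le c_0\frac{\nu^2LR^2}{\gamma^2}.$$
It follows that $N_0\ge1$ and $N\ge N_0/2$. Then
$$\frac{Ta^2}{s^2N}\le\frac{C_0^2}{25}\Big(\frac\Delta{\mathcal E_4}\Big)^3\le\frac14,$$
which proves (12).

Now define the messages at points with $|r|\le1/2$ and $|x_N|\le1/2$. Let $j$ be the last index in $\{1,\dots,N\}$ with $|x_j|>1/2$, or $0$ if there is none. The workers omit $v$ and thin coefficient $j+1$ at level $a$. Condition (11) holds because $\nu^2\|w\|^2\ge\nu^2a^2/16\ge\vartheta^2$.

By Lemma D.2 and induction, after $i<N$ successful rounds only the first $i$ columns can be exposed. Exposing the last column therefore requires at least $N$ successes. By (12) and Markov's inequality, this has probability at most $1/4$.

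In every case the error is at least $\Delta$ with probability at least $1/2$. Since $\mathcal E_k\ge\mathcal E/5$, Theorem 4.3 follows. ∎

## E Proof for Convex Objectives

Write $(1-z)^{-\beta}=\sum_{j\ge0}k_jz^j$, and put $k_j=0$ for $j<0$. Then $0\le k_j\le k_0=1$. Since $\beta<1/2$, the sum $\Lambda=\sum_jk_j^2\ge1$ is finite. Moreover,
$$\sum_{j=0}^Nk_j=\prod_{j=1}^N\Big(1+\frac\beta j\Big)\ge\prod_{j=1}^N\Big(1+\frac1j\Big)^\beta\ge N^\beta.\tag{13}$$
For $i=1,\dots,N$, define $w_i\in\mathbb R^{2N}$ by $(w_i)_j=k_{j-i}$.

The following lemma is a case of the angle estimate between past and future of Helson and Szegő (1960).

**Lemma E.1.** *If $t\le N$ and $w=\sum_{i\le t}\omega_iw_i$, then $\sum_{j>t}w(j)^2\le\delta_2\|w\|^2$.*

*Proof.* First consider the untruncated sequences $w(j)=\sum_i\omega_ik_{j-i}$ and $\tilde w(j)=\sum_i\omega_ik_{i-j}$ on $\mathbb Z$. The second vanishes for $j>t$.

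Their Fourier multipliers are $(1-e^{\mathrm i\theta})^{-\beta}$ and its conjugate. These have equal modulus, and their arguments differ by some $\chi$ with $|\chi|\le\varphi:=\pi\beta$. Since $|e^{\mathrm i\chi}-\cos\varphi|^2\le\sin^2\varphi=\delta_2$, Parseval's identity gives
$$\sum_{j>t}w(j)^2\le\|w-\cos\varphi\,\tilde w\|^2\le\delta_2\|w\|^2.$$
Equivalently, $\sum_{j>t}w(j)^2\le\nu^2\sum_{j\le t}w(j)^2$. Truncating at $2N$ only decreases the left side. ∎

*Proof of Theorem 5.1.* **The function.** We use a smoothed maximum, as in Guzmán and Nemirovski (2015). Let $c_i=2\Lambda(N+1-i)$ and
$$\Gamma(x)=\max_{\omega\ge0,\ \sum_i\omega_i\le1}\Big\{\sum_i\omega_i\big(c_i-\langle w_i,x\rangle\big)-\frac12\Big\|\sum_i\omega_iw_i\Big\|^2\Big\}.$$
This is the Moreau envelope of $\max\{0,\max_i(c_i-\langle w_i,x\rangle)\}$. It is therefore convex, nonnegative and $1$-smooth. Its gradient is $-w$, where $w=\sum_i\omega_iw_i$ for any maximizer $\omega$. The entries of $w$ lie in $[0,1]$.

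By (13), $\Gamma$ vanishes at $2\Lambda N^{1-\beta}(1,\dots,1)$, whose squared norm is $8\Lambda^2N^{3-2\beta}$. Set
$$N=\Big\lceil\Big(\frac{TL^2R^2}{s^2}\Big)^{\frac1{4-2\beta}}\Big\rceil,\qquad\varrho^2=\frac{R^2}{8\Lambda^2N^{3-2\beta}},\qquad f(x)=L\varrho^2\,\Gamma(U^\top x/\varrho).$$
Assumptions 3.1 and 3.2 hold with $\gamma=1$.

**The oracle.** Let $t$ be the last index with $|x_t|>1/(8N)$, or $0$ if there is none. If $t\ge N$, the workers return the exact gradient.

Suppose $t<N$. For $i>t$ we have $|\langle w_i,x\rangle|\le1/4$ and $0\le\langle w_i,w\rangle\le\Lambda$. The derivative of the maximand in $\omega_i$ is $c_i-\langle w_i,x+w\rangle$. At $i=t+1$ it exceeds its value at any later index by at least $2\Lambda-\frac12-\Lambda>0$. So every maximizer is supported on $i\le t+1$.

The workers omit all coefficients beyond $t+1$, which is an admissible bias by Lemma E.1. They thin coefficient $t+1$ at level $a=L\varrho$.

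**The error.** The expected number of successes is at most $Ta^2/s^2\le N/8$. Apply Lemma D.1 with $\iota=1/(8N)$. With probability at least $1/2$, its event holds and there are at most $N/2$ successes. By the same induction as in D.3, the output then has $t\le N/2$.

Choosing $\omega_{t+1}=1$ gives $\Gamma\ge\Lambda N-\frac14-\frac\Lambda2\ge\Lambda N/4$ at the output. Hence
$$\mathbb Ef(\hat x)-f^*\ge\frac{LR^2}{64\Lambda N^{2-2\beta}}\ge\frac{LR^2}{256\Lambda}\Big(\frac{s^2}{L^2R^2T}\Big)^{\frac{1-\beta}{2-\beta}}.\qquad∎$$
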